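\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\HH}{\mathsf{H}}
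\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Optimal Sampling for Log-Linear Tensor Completion via Gauss-Jordan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, how many uniformly drawn entries are needed to complete a tensor in $\otimes_{i=1}^N\R^d$ that is an entrywise product of smaller tensors with nonzero entries. If the model has $k$ free parameters and its largest factor has $D$ entries, the answer is $\max\{k,D\log D\}$, and Gauss-Jordan elimination attains it. This holds for all $d$ and $N$ and every pattern of interactions of bounded order. For the complete pattern, the order may grow linearly with $N$. No incoherence is assumed. When the second term exceeds the first by a constant factor, the tensor becomes determined, with high probability, at exactly the draw that first involves the last unseen entry of a largest factor.

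General arguments give $O(k\log k)$, and sharp thresholds had been obtained in special cases, such as Reed--Muller codes of certain degrees. One of our tools applies to every matroid: at any sampling density, a coarse threshold for lying in the span of a random set is witnessed by pairs of elements.
\end{abstract}

\section{Introduction}

In tensor completion one sees a few randomly placed entries of an array $\cU\in\otimes_{i=1}^N\R^d$ and must fill in the others. Gomez-Leos and L\'opez~\cite{GL24} showed that for rank-1 tensors with nonzero entries this is a matter of linear algebra. The signs satisfy a linear system over $\GF$, and the log-magnitudes satisfy one over $\R$. The sample complexity is then the number of random rows needed to span a fixed matrix, and incoherence plays no part. They asked for the true threshold, and drew attention to the role of coupon collecting in it.

Their reduction uses only that each entry is a product of unknowns. Its natural scope is therefore the following class.

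\begin{definition}
Let $\Delta$ be a family of subsets of $[N]$ that is closed under taking subsets. A tensor $\cU$ is \emph{$\Delta$-factored} if there are tensors $\cV^T$ with nonzero real entries such that
\[
\cU_{(x_1,\dots,x_N)}=\prod_{T\in\Delta}\cV^T_{(x_\ell)_{\ell\in T}}\qquad\text{for all }(x_1,\dots,x_N).
\]
The \emph{interaction order}, the \emph{number of parameters} and the \emph{size of the largest factor} are
\[
r:=\max_{T\in\Delta}|T|,\qquad k:=\sum_{T\in\Delta}(d-1)^{|T|},\qquad D:=d^r .
\]
\end{definition}

Rank-1 tensors have $r=1$. The positive $\Delta$-factored tensors are the hierarchical log-linear models of statistics, which include all positive Markov random fields~\cite{Lau96}. We allow arbitrary signs and magnitudes. Already for $r=2$ the rank can be exponential in $N$.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners]
\textbf{Problem:} Log-Linear Completion

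\textbf{Input:} $\Delta$, and independent uniform draws from the entries of a $\Delta$-factored tensor $\cU$

\textbf{Output:} A description of $\cU$ from which every entry can be evaluated
\end{tcolorbox}

There are two evident obstructions. One needs $k$ draws to fix $k$ parameters, and about $D\log D$ draws to involve every entry of a largest factor. We show that there is no third obstruction, and that the two costs do not add up.

\begin{theorem}[informal version of Theorem~\ref{thm:main}]
For every pattern $\Delta$ of bounded interaction order, and all $d$ and $N$, the sample complexity of \textbf{Log-Linear Completion} is $(1+o(1))\max\{k,D\log D\}$ as $k\to\infty$. It is attained in polynomial time.
\end{theorem}

\paragraph{Prior Work}
For rank-1 tensors, \cite{GL24} proved the bounds $O((dN)^2\log d)$ and $\Omega(d\log dN)$, and conjectured that $O(dN\log dN)$ draws suffice. For fixed $N$, nearly linear bounds also appear in~\cite{SZ24}, and~\cite{HT24} gives a $\Theta(d\log d)$ identifiability threshold for generic tensors of fixed rank. A rank threshold for the closely related incidence matrices of random hypergraphs is proved in~\cite{VW26}. For general $\Delta$, leverage score sampling~\cite{CLM15} gives $O(k\log k)$ for the real system. Worst-case completion of the additive analogue of our tensors is studied in~\cite{FS26}.

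When $\Delta$ consists of all sets of size at most $r$, the problem meets two other subjects. For $d=2$, recovering the signs is erasure decoding of a Reed--Muller code. Here $(1+o(1))k$ distinct entries were shown to suffice for $r=o(N)$ by Abbe, Shpilka and Wigderson~\cite{ASW15}, for $r\le N/50$ by Sberlo and Shpilka~\cite{SS20}, and at constant rate by Kudekar et al.~\cite{KKM17}. For fixed $d\ge3$ one obtains the dual Berman codes, for which Natarajan and Krishnan~\cite{NK23} proved recovery of almost all entries at constant rate.

For fixed $N=r+1$ and $d\to\infty$, the problem is homological connectivity of a random multipartite complex. For random subcomplexes of a simplex the sharp threshold is due to Linial, Meshulam and Wallach~\cite{LM06,MW09}, with hitting-time versions in dimension two in~\cite{KP16,LP18}. Coboundary expansion gives the multipartite threshold up to a constant~\cite{DK12}. In the coding results the parameter count is the obstruction, and in the topological ones it is the coupon collector. We know of no earlier sharp result for general $\Delta$, or for $r\geq2$ with $d$ and $N$ both growing.

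\paragraph{Our Result}
We consider sequences of triples $(d,N,\Delta)$ with $d\ge2$, $r\ge1$ and $k\to\infty$ that satisfy one of two hypotheses.
\begin{itemize}
\item[(A)] $\Delta$ is arbitrary, and $r=O(1)$ or $r=o(\log d)$.
\item[(B)] $\Delta$ consists of all sets of size at most $r$, and $r\le\gamma(1-1/d)N$ for a constant $\gamma<1$.
\end{itemize}
No relation between $d$ and $N$ is imposed. In (B), the order $(1-1/d)N$ is where $k$ becomes a constant fraction of all $d^N$ entries.

\begin{theorem}\label{thm:main}
Assume (A) or (B), fix $\eps>0$, and let
\[
m^*:=\max\{k,\;D\log D\}.
\]
With probability $1-o(1)$, the positions of $\lceil(1+\eps)m^*\rceil$ uniform draws are such that Algorithm~\ref{alg} recovers every $\Delta$-factored tensor exactly. It uses $O(m^*k^2)$ operations, counting $\log$ and $\exp$ as operations.

Conversely, for every algorithm that takes at most $(1-\eps)m^*$ draws, there is a $\Delta$-factored tensor with entries $\pm1$ that it recovers with probability $o(1)$.
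\end{theorem}

A \emph{cell of type $T$} is the set of all positions with prescribed coordinates on $T$. It is a \emph{top cell} if $T\in\Delta$ and $|T|=r$. Top cells correspond to entries of the largest factors. Let $M$ be their number.

\begin{theorem}\label{thm:hit}
Assume (A) or (B), and $k\le(1-c)D\log D$ for a constant $c>0$. With probability $1-o(1)$, the number $\tau$ of draws after which the tensor is first determined equals the number after which every top cell has first been hit. For every fixed $x\in\R$,
\[
\Prob\big(\tau\le D(\log M+x)\big)\to\exp(-e^{-x}).
\]
\end{theorem}

For example, a pairwise model on any graph with $e$ edges needs $(1+o(1))d^2\max\{e,2\log d\}$ draws as $d\to\infty$. The two edges of (B) are familiar problems. At $r=1$ the theorem contains the bounds conjectured in~\cite{GL24}, and at $d=2$ it is the low-rate erasure capacity of Reed--Muller codes.

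\begin{remark}\label{rem:counter}
Some hypothesis is needed when $r$ grows. Let $d=2$ and $N=2s$, and let $\Delta$ consist of the sets that contain at most one of the last $s$ modes. Then $k=2^s(s+1)$ and $m^*=(2\log2)k<1.39k$. The tensor splits into $2^s$ unrelated blocks, each needing at least $s+1$ draws. After $2k$ draws a given block is still short with probability $e^{-(1-\log2+o(1))s}\gg2^{-s}$. These events are negatively correlated, so with high probability $2k$ draws are not enough.
\end{remark}

To prove the theorems, we follow the set of entries that are not yet determined. Draws are wasted only if this set shrinks slowly. For large $d$, slow shrinking forces it to contain many boxes, while a variance bound shows that it is too evenly spread to do so, except for top cells that were missed. For bounded $d$ and large $r$ we use a new sharp threshold criterion for matroids, Lemma~\ref{lem:pairs}.

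\paragraph{Notation}
Logarithms are natural, and ``whp'' means with probability $1-o(1)$. Positions form the group $\Omega:=\Z_d^N$, with uniform measure $\mu$. We write $\mu(g)$ for the mean of a function and $\mu_H(B):=\mu(B\cap H)/\mu(H)$. Norms and inner products are those of $L^2(\mu)$. The operator $\Av_J$ averages over the modes in $J$. The support of $a\in\Omega$ is its set of nonzero coordinates, and its weight is the size of its support. We write $a\preceq x$ if $x$ agrees with $a$ on $\supp a$. An \emph{up-set} is a subset of $\Omega$ closed upwards under $\preceq$. The law $\theta_u$ on $\Z_d$ has mass $1-u$ at $0$ and $u/(d-1)$ at each other residue. For a set $S$ and an element $z$, we abbreviate $S\cup\{z\}$ and $S\setminus\{z\}$ to $S+z$ and $S-z$.

\section{Log-Linear Tensors in Exponential Form}

Fix a field $\mathbb K$, and let $\chi_a(x):=\one[a\preceq x]$. The matrix $(\chi_a(x))$ is unitriangular, so the $\chi_a$ are a basis of the functions $\Omega\to\mathbb K$. Those with $\supp a\subseteq T$ are a basis of the functions of the modes in $T$. Let $V_\Delta$ be the sum of these spaces over $T\in\Delta$. It is translation invariant, and it has the basis
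\[
\{\chi_a:a\in Z\},\qquad Z:=\{a\in\Omega:\supp a\in\Delta\},\qquad |Z|=k .
\]
Let $\A$ be the $d^N\times k$ matrix with these columns, and let $\A_S$ consist of its rows in $S\subseteq\Omega$. Note that $\A_Z$ is invertible.

A tensor is $\Delta$-factored exactly when $\cU_x=(-1)^{f(x)}e^{g(x)}$, with $f\in V_\Delta$ over $\GF$ and $g\in V_\Delta$ over $\R$. The algorithm of~\cite{GL24} therefore applies with this larger matrix.

\begin{algorithm}[h]
\caption{Gauss-Jordan for log-linear tensors}\label{alg}
\begin{algorithmic}[1]
\Require The entries $\cU_x=(-1)^{f(x)}e^{g(x)}$ for $x\in S$
\State Solve $\A_S\mathbf y_1=f|_S$ over $\GF$
\State Solve $\A_S\mathbf y_2=g|_S$ over $\R$
\State \Return $\mathbf y_1,\mathbf y_2$, which describe $\hat\cU_x:=(-1)^{(\A\mathbf y_1)_x}\exp((\A\mathbf y_2)_x)$
\end{algorithmic}
\end{algorithm}

\begin{observation}\label{obs}
The entries in $S$ determine $\cU$ among $\Delta$-factored tensors if and only if $\A_S$ has rank $k$ over $\GF$. In that case Algorithm~\ref{alg} recovers $\cU$ in $O(|S|k^2)$ operations.
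\end{observation}

Indeed, an odd minor is nonzero over $\R$, so full rank over $\GF$ makes both solutions unique. If the rank is smaller, some nonzero $f'\in V_\Delta$ vanishes on $S$, and $(-1)^{f'}\cU$ is a second completion.

From now on, $\tau$ is the number of draws needed for $\A_S$ to reach rank $k$. Our analysis of $\tau$ works over every field. Let $\cl(S)$ be the set of positions whose rows lie in the row space of $\A_S$. For $B\subseteq\Omega$ put
\[
\nu_\Delta(B):=\dim\{f\in V_\Delta: f=0\text{ outside }B\}.
\]
Let the draws arrive at the times of a Poisson process of rate one, and let $S_t$ be the set drawn by time $t$. Define
\[
B_t:=\Omega\setminus\cl(S_t),\qquad \alpha(t):=\Prob(x\in B_t),\qquad \bar\nu(t):=\E\,\nu_\Delta(B_t).
\]
By translation invariance $\alpha(t)$ does not depend on $x$. The corank of $\A_{S_t}$ is $\nu_\Delta(B_t)$, and it drops by one at rate $\mu(B_t)$. Hence $\bar\nu(t)=\int_t^\infty\alpha$, which is the area theorem of coding theory (see~\cite{KKM17}). Since $\alpha$ is nonincreasing and $\bar\nu(0)=k$,
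\begin{equation}\label{eq:area}
\alpha(t)\le k/t,\qquad \alpha(t+\delta)\le\bar\nu(t)/\delta .
\end{equation}

So just after time $k$, a positive fraction of the entries is determined on average. We must show that the rest follows almost at once. By~\eqref{eq:area}, the way to do this is to prove that $\bar\nu$ is much smaller than $k\alpha$. We use three lemmas. The first is deterministic.

\begin{lemma}\label{lem:dim}
Let $B\subseteq\Omega$.
\begin{itemize}
\item[(a)] If $\nu_\Delta(B)\ge1$, then $\mu(B)\ge1/D$. In particular $\Prob(B_t\neq\emptyset)\le D\alpha(t)$.
\item[(b)] For every $I\subseteq[N]$ and every integer $L\ge1$,
\[
\nu_\Delta(B)\le\sum_{T\in\Delta}(d-1)^{|T|}\Big[\mu\big((\Av_{I\setminus T}\one_B)^L\big)+\frac{4L|T\cap I|}{d}\,\mu(B)\Big].
\]
In particular, $\nu_\Delta(B)\le k\mu(B)$.
\item[(c)] Under (B), $\nu_\Delta(B)\le2k\mu(B)^\lambda$, where $\lambda:=\log_d\frac{(d-1)N}{r}\ge1+\frac{\log(1/\gamma)}{\log d}$.
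\end{itemize}
\end{lemma}
\begin{proof}See Section~\ref{sec:dim}.\end{proof}

For large $L$, the main term in (b) counts the cells that $B$ nearly fills. The second lemma limits how often this happens for $B_t$. One draw can change $B_t$ a great deal, so we average over a short time.

\begin{lemma}\label{lem:var}
For $t,\delta>0$ let $F:=\frac1\delta\int_t^{t+\delta}\one_{B_u}\,du$, so that $\one_{B_{t+\delta}}\le F\le\one_{B_t}$. For every $\phi:\Omega\to\R$,
\[
\Var\langle F,\phi\rangle\le\frac{2(t+\delta)\,\alpha(t)}{\delta^2}\,\|\phi\|^2 .
\]
\end{lemma}
\begin{proof}See Section~\ref{sec:var}.\end{proof}

The third lemma concerns an arbitrary matroid, for example the rows of any matrix. Call $y$ and $z$ \emph{parallel over $S$} if $y\in\cl(S+z)\setminus\cl(S)$. By the exchange axiom, this is an equivalence relation on the elements outside $\cl(S)$. When $S$ contains each element independently with probability $p$, put
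\[
h_y:=\Prob(y\in\cl(S-y)),\qquad \pi(y,z):=\Prob(y\text{ and }z\text{ are parallel over }S).
\]

\begin{lemma}\label{lem:pairs}
For all $K,v>0$ there is $c>0$ such that, for every matroid on $n$ elements and every $0<p\le1/2$,
\[
\frac1n\sum_yh_y(1-h_y)\ge v\quad\text{and}\quad\frac pn\sum_{y\ne z}\pi(y,z)\le K
\qquad\Longrightarrow\qquad
\frac pn\sum_{y\ne z}\pi(y,z)^2\ge c .
\]
\end{lemma}
\begin{proof}See Section~\ref{sec:pairs}.\end{proof}

Since $\sum_{z\neq y}\pi(y,z)=(1-p)^2\,dh_y/dp$, the hypotheses say that the threshold for being spanned is coarse. The conclusion says that many fixed pairs are then parallel with constant probability. The point is that $c$ does not depend on $p$. General monotone properties behave differently: containing a triangle has a coarse threshold, although no single edge has constant influence.

\section{Proof of Lemma~\ref{lem:dim}}\label{sec:dim}

We start with a standard leading-monomial argument, of the kind used for generalized Hamming weights~\cite{Wei91,GH00}.

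\begin{claim}\label{cl:upset}
There is an up-set $B^*$ with $|B^*|=|B|$ and $\nu_\Delta(B)\le|B^*\cap Z|$.
\end{claim}
\begin{proof}
Order $\Omega$ by weight, breaking ties lexicographically. The leading index of a nonzero function is the largest $a$ for which $\chi_a$ occurs in its expansion. A space of functions has as many leading indices as its dimension. Let $B^*$ be the set of leading indices of functions that vanish outside $B$. Both numerical statements follow.

Suppose $f$ has leading index $a$ with $a_\ell=0$, and multiply $f$ by $\one[x_\ell=c]$, where $c\ne0$. A term $\chi_b$ with $b_\ell\ne0$ is unchanged or disappears. A term with $b_\ell=0$ has its $\ell$th coordinate set to $c$, and such terms keep their relative order. So the new leading index is $a$ with its $\ell$th coordinate set to $c$. Thus $B^*$ is an up-set.
\end{proof}

\paragraph{Part (a).} An up-set containing an element of weight at most $r$ has measure at least $d^{-r}$.

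\paragraph{Part (b).} Form a random box by choosing $L$ independent uniform values in each mode of $J$, and one in every other mode. Let $\beta_J(B)$ be the probability that this box lies in $B$. Given the values outside $J$, the $L$ diagonal points of the box are independent. Hence $\beta_J(B)\le\mu((\Av_J\one_B)^L)$. We prove (b) with $\beta_{I\setminus T}(B)$ as the main term, by induction on $|I|$.

A function in $V_\Delta$ is determined by its values on any translate $Z'$ of $Z$, so $\nu_\Delta(B)\le|B\cap Z'|$. Averaging over translates gives $\nu_\Delta(B)\le k\mu(B)$, which is the case $I=\emptyset$.

Now let $\ell\in I$. On the remaining modes define
\[
\Delta_0:=\{T\in\Delta:\ell\notin T\},\qquad \Delta_1:=\{T-\ell:\ell\in T\in\Delta\},
\]
where an empty family has the zero space. Write $f^c$ and $B^c$ for the slices of $f$ and $B$ at $x_\ell=c$. If $f\in V_\Delta$, then $f^c\in V_{\Delta_0}$ and $f^c-f^{c'}\in V_{\Delta_1}$. For any $b_1,\dots,b_L\in\Z_d$ we claim that
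\begin{equation}\label{eq:step}
\nu_\Delta(B)\le\sum_{i=2}^L\nu_{\Delta_1}(B^{b_i}\cup B^{b_1})+\nu_{\Delta_0}\Big(\bigcap_{i=1}^LB^{b_i}\Big)+\sum_{c\ne b_1}\nu_{\Delta_1}(B^c).
\end{equation}
Consider the functions of $V_\Delta$ that vanish outside $B$. The first term bounds the rank of the map $f\mapsto(f^{b_i}-f^{b_1})_{i\ge2}$. On its kernel, the second term bounds the rank of $f\mapsto f^{b_1}$. On the kernel of both maps every slice lies in $V_{\Delta_1}$, which gives the third term.

Average~\eqref{eq:step} over independent uniform $b_1,\dots,b_L$. By the case $I=\emptyset$, the first term contributes at most
\[
2L\mu(B)\sum_{T\in\Delta,\ \ell\in T}(d-1)^{|T|-1}\le\frac{4L}{d}\mu(B)\sum_{T\in\Delta,\ \ell\in T}(d-1)^{|T|}.
\]
The third term averages to $(d-1)\E_c\nu_{\Delta_1}(B^c)$. Apply the induction hypothesis with $I-\ell$ to the second and third terms, and use
\[
\E\,\beta_J\Big(\bigcap_iB^{b_i}\Big)=\beta_{J+\ell}(B),\qquad
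\E\,\mu\Big(\bigcap_iB^{b_i}\Big)\le\mu(B),\qquad
\E_c\,\beta_J(B^c)=\beta_J(B).
\]
The three contributions add up to the required bound.

\paragraph{Part (c).} Let $q_w$ be the density of $B^*$ among the elements of weight $w$. Giving a random zero coordinate a random nonzero value turns a uniform element of weight $w$ into a uniform element of weight $w+1$. Hence $q_w$ is nondecreasing. The law $\mathrm{Bin}(N,r/N)$ has median $r$, so with $\theta:=\theta_{r/N}$,
\[
\nu_\Delta(B)\le kq_r\le2k\,\theta^{\otimes N}(B^*).
\]
It remains to show that $\theta^{\otimes j}(X)\le\mu(X)^\lambda$ for every up-set $X\subseteq\Z_d^j$. We use induction on $j$. The slices of $X$ are up-sets, with densities $\xi_c\ge\xi_0$. Since $\theta(c)=d^{-\lambda}$ for $c\ne0$, the induction hypothesis and the triangle inequality in $L^\lambda(\theta)$ give
\[
\theta^{\otimes j}(X)^{1/\lambda}\le\Big(\sum_c\theta(c)\xi_c^\lambda\Big)^{1/\lambda}\le\xi_0+\sum_{c\ne0}\frac{\xi_c-\xi_0}{d}=\mu(X).
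\]
This completes the proof of Lemma~\ref{lem:dim}.

\section{Proof of Lemma~\ref{lem:var}}\label{sec:var}

We use the Poincar\'e inequality for Poisson processes~\cite[Chapter~18]{LP17}. It says that the variance of a square-integrable functional is at most the expected squared change caused by adding one point, integrated over that point against the intensity measure.

Let $P_u(z):=\cl(S_u+z)\setminus\cl(S_u)$ and $\Lambda_z:=\int_t^{t+\delta}\mu(P_u(z))\,du$. The position $z$ leaves $B_u$ exactly when a draw lands in $P_u(z)$, and this happens at most once. Therefore
\[
\E\Big[\int_u^\infty\mu(P_s(z))\,ds\ \Big|\ S_u\Big]\le\one[z\in B_u].
\]
It follows that $\E\Lambda_z\le\alpha(t)$, and that
\[
\E\Lambda_z^2=2\,\E\int_t^{t+\delta}\mu(P_u(z))\int_u^{t+\delta}\mu(P_s(z))\,ds\,du\le2\,\E\Lambda_z\le2\alpha(t).
\]

Adding a draw of $z$ at any time in $[0,t+\delta]$ changes $\langle F,\phi\rangle$ by at most $\frac1\delta\int_t^{t+\delta}\langle\one_{P_u(z)},|\phi|\rangle\,du$. By Cauchy--Schwarz, the expected square of this change is at most
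\[
\frac1{\delta^2}\int Q(z,x)\,\phi(x)^2\,d\mu(x),\qquad Q(z,x):=\E\Big[\Lambda_z\int_t^{t+\delta}\one[x\in P_u(z)]\,du\Big].
\]
The kernel $Q$ is translation invariant, so its average over $z$ equals its average over $x$, which is $\E\Lambda_z^2$. Integrating over $z$ and over the time of the added draw proves the lemma.

\section{Proof of Lemma~\ref{lem:pairs}}\label{sec:pairs}

Bourgain's theorem will provide many small sets that are often dependent over $S$. We then span all the elements of one such set $C$, using further sets of the same kind. While this happens, the rank of $C$ must pass through one, and at that moment two of its elements are parallel. Finally, as in Friedgut's method~\cite{Fri99}, we show that the planted elements change the law of $S$ by a bounded amount.

In this section all constants depend only on $K$ and $v$. Let $\rho$ be the rank function. For a function $g$ of $S$ put $\partial_zg(S):=g(S+z)-g(S-z)$ and $\partial_A:=\prod_{z\in A}\partial_z$. The $p$-biased Fourier expansion and Parseval's identity read
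\[
g=\sum_Ag^{=A},\qquad g^{=A}(S):=(\E\partial_Ag)\prod_{z\in A}(\one[z\in S]-p),\qquad \E g^2=\sum_A(p(1-p))^{|A|}(\E\partial_Ag)^2 .
\]

\begin{fact}[Bourgain~\cite{Fri99}, in the form of {\cite[Theorem~10.47]{OD14}}]\label{fact:B}
For all $K',\xi>0$ there is $b_0$ with the following property. If $g$ is $\{0,1\}$-valued and $p(1-p)\sum_z\Prob(\partial_zg\ne0)\le K'$, then one can assign to each $S$ a set $J_S$ of at most $b_0$ elements so that $\E\sum_{A\not\subseteq J_S}g^{=A}(S)^2\le\xi$.
\end{fact}

Put $\hat\rho(C):=\E\partial_C\rho$, and note that $|\partial_C\rho|\le2^{|C|}$ for $C\ne\emptyset$.

\begin{claim}\label{cl:hyper}
There are constants $b_0,\kappa,c_1,\Lambda>0$ and an integer $1\le b\le b_0$ such that the hypergraph $\HH:=\{C:|C|=b+1,\ |\hat\rho(C)|\ge\kappa\}$ has at least $c_1np^{-b}$ edges, and every nonempty set $A$ lies in at most $\Lambda p^{|A|-b-1}$ of them.
\end{claim}
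\begin{proof}
The function $g_y:=\partial_y\rho$ is the indicator of $y\notin\cl(S-y)$. Its variance is $h_y(1-h_y)\le1/4$, and $\Prob(\partial_zg_y\ne0)=\pi(y,z)/(1-p)^2$ for $z\neq y$. By averaging, at least $vn$ elements $y$ satisfy both $\Var g_y\ge v/2$ and $p\sum_{z\neq y}\pi(y,z)\le K/v$.

Apply Fact~\ref{fact:B} to each of these with $\xi=v/8$, and choose $\kappa$ so that $2^{b_0}\kappa^2\le v/8$. The sets $A\subseteq J_S$ with $|\E\partial_Ag_y|<\kappa$ contribute at most $v/8$ to the variance. Hence the sets $A\not\ni y$ with $1\le|A|\le b_0$ and $|\hat\rho(A+y)|\ge\kappa$ satisfy
\[
\sum_Ap^{|A|}\hat\rho(A+y)^2\ge v/4 .
\]
Summing over $y$ and choosing the size $|A|=b$ with the largest contribution gives the lower bound on $|\HH|$. The upper bound follows from Parseval's identity for $\partial_A\rho$, which gives $\sum_{C\supseteq A}(p/2)^{|C|-|A|}\hat\rho(C)^2\le4^{|A|}$.
\end{proof}

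Call $C\in\HH$ \emph{active} if $S\cap C=\emptyset$ and $\partial_C\rho(S)\ne0$. These two events are independent, so each edge is active with probability at least a constant $c_2>0$. Let $C$ be active and $y\in C$. The function $A\mapsto\partial_y\rho(S\cup A)$ on subsets of $C-y$ is $\{0,1\}$-valued and nonincreasing. It is not constant, since otherwise $\partial_C\rho(S)=0$. Thus
\begin{equation}\label{eq:active}
y\notin\cl(S)\quad\text{and}\quad y\in\cl(S\cup(C-y))\qquad\text{for every }y\in C .
\end{equation}

Put $c_3:=c_1c_2/2$, and call an element \emph{rich} if it lies in at least $c_3p^{-b}$ active edges. At most $c_3np^{-b}\le c_2|\HH|/2$ active edges contain an element that is not rich. So the expected number of active edges consisting of rich elements is at least $c_2|\HH|/2$. All these edges belong to the deterministic set
\[
\HH':=\{C\in\HH:\text{every element of }C\text{ has degree at least }c_3p^{-b}\text{ in }\HH\}.
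\]
In particular $|\HH'|\ge c_3np^{-b}$.

Independently of $S$, choose $C$ uniformly from $\HH'$. For each $y\in C$, independently choose a uniform edge $C_y\in\HH$ containing $y$. Let $W:=\bigcup_{y\in C}(C_y-y)$, so that $|W|\le w:=b(b+1)$, and let $W'$ be a uniform subset of $W$. Let $\mathsf P_C$ be the family of sets over which two distinct elements of $C$ are parallel.

\begin{claim}\label{cl:plant}
$\Prob(S\cup W'\in\mathsf P_C)\ge c_4$ for a constant $c_4>0$.
\end{claim}
\begin{proof}
With probability at least $(c_2/2)(c_3/\Lambda)^{b+1}$, the edge $C$ and all the edges $C_y$ are active. Suppose this happens. By~\eqref{eq:active}, the quantity $\rho(X\cup C)-\rho(X)$ is positive for $X=S$ and zero for $X=S\cup W$. Adding one element to $X$ lowers it by at most one. Hence it equals one for some $X=S\cup W_0$ with $W_0\subseteq W$.

Choose $y\in C\setminus\cl(X)$. By~\eqref{eq:active} we have $y\in\cl(X\cup(C-y))$, so there is a second element $z\in C\setminus\cl(X)$. Since $C$ has rank one over $X$, the two are parallel over $X$. Finally, $W'=W_0$ with probability at least $2^{-w}$.
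\end{proof}

Now condition on $C$. By Claim~\ref{cl:hyper} and the definition of $\HH'$, every set $A$ satisfies $\Prob(A\subseteq C_y-y)\le(\Lambda/c_3)p^{|A|}$. Summing over the ways to distribute $A$ among the $b+1$ edges gives $\Prob(A\subseteq W')\le(\Lambda'p)^{|A|}$ for a constant $\Lambda'$.

The law of $S\cup W'$ has density $X\mapsto\E_{W'}[\one[W'\subseteq X]\,p^{-|W'|}]$ with respect to the law of $S$. If $W''$ is an independent copy of $W'$, the second moment of this density is
\[
\E\,p^{-|W'\cap W''|}\le\E_{W'}\sum_{A\subseteq W'}p^{-|A|}\,\Prob(A\subseteq W'')\le(1+\Lambda')^w .
\]
By Cauchy--Schwarz,
\[
\Prob(S\cup W'\in\mathsf P_C\mid C)^2\le(1+\Lambda')^w\,\Prob(S\in\mathsf P_C\mid C)\le(1+\Lambda')^w\sum_{y\ne z\in C}\pi(y,z).
\]
Average over $C$, and use Claim~\ref{cl:plant} and convexity. We find that $\E\sum_{y\ne z\in C}\pi(y,z)$, and hence also $\E\sum_{y\ne z\in C}\pi(y,z)^2$, is at least a positive constant. A given pair lies in $C$ with probability at most $\Lambda p^{1-b}/|\HH'|=O(p/n)$. This proves Lemma~\ref{lem:pairs}.

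\section{Proof of Theorem~\ref{thm:main}, Upper Bound}\label{sec:upper}

Fix $0<\eps<1/10$. By Observation~\ref{obs}, and since $\eps$ is arbitrary, it suffices to prove that $\tau\le(1+4\eps)m^*$ whp. The number of draws by time $t\to\infty$ is $(1+o(1))t$ whp, so we may work in continuous time. We may also pass to subsequences, and so assume that $d\to\infty$ or that $d$ is fixed. Inequalities are asserted for all sufficiently late terms of the sequence.

Under (B) we pass from most entries to all entries by the next claim. Support sizes of subcodes are used for the same purpose in~\cite{ASW15,PSZ25}.

\begin{claim}\label{cl:tail}
Under (B), the expected number of draws still needed after time $t$ is at most
\[
\frac{\lambda}{\lambda-1}\,2^{1/\lambda}\,k\,\alpha(t)^{1-1/\lambda}.
\]
\end{claim}
\begin{proof}
By Lemma~\ref{lem:dim}(c), at corank $j$ a draw lowers the corank with probability at least $(j/2k)^{1/\lambda}$. Starting from corank $j_0$, the expected number of draws is therefore at most $\frac\lambda{\lambda-1}(2k)^{1/\lambda}j_0^{1-1/\lambda}$. Now use $j_0\le k\mu(B_t)$ and Jensen's inequality.
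\end{proof}

\subsection{Growing side length}

Let $d\to\infty$. With Theorem~\ref{thm:hit} in mind, we let $m$ be any sequence with $m\ge\max\{k,\frac12D\log D\}$. Note that $D\le k\le m$, and put
\[
K:=\min\{m/D,\ d^{1/10}\}\to\infty .
\]

\begin{claim}\label{cl:bulk}
$\alpha((1+2\eps)m)\le\exp(-K^{2/3})$.
\end{claim}
\begin{proof}
Let $\delta:=mK^{-3/4}$, $L:=\lceil\log^2K\rceil$ and $(1+\eps)m\le t\le(1+2\eps)m$. Take $F$ from Lemma~\ref{lem:var}, and let $\bar\alpha:=\E F(x)\le\alpha(t)$.

We use the Efron--Stein decomposition of $L^2(\mu)$. Its component indexed by $A\subseteq[N]$ consists of the functions of the modes in $A$ that average to zero in each of these modes, and has dimension $(d-1)^{|A|}$. Let $w_A$ be the expected squared norm of the projection of $F-\bar\alpha$ on this component. Applying Lemma~\ref{lem:var} to an orthonormal basis gives
\begin{equation}\label{eq:w}
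w_A\le(d-1)^{|A|}\cdot\frac{4K^{3/2}\alpha(t)}{m},\qquad\text{while}\qquad\sum_Aw_A\le\E\|F\|^2\le\alpha(t).
\end{equation}
For $y\in[0,1]$, Taylor's theorem gives $y^L\le\bar\alpha^L+L\bar\alpha^{L-1}(y-\bar\alpha)+L^2(y-\bar\alpha)^2$. Hence, for every $J$,
\[
\E\,\mu\big((\Av_J\one_{B_{t+\delta}})^L\big)\le\E\,\mu\big((\Av_JF)^L\big)\le\alpha(t)^L+L^2\sum_{A\cap J=\emptyset}w_A .
\]

Let $T\in\Delta$ be random, with probabilities $(d-1)^{|T|}/k$. Let $I$ contain each mode independently with probability $q:=\min\{1,\sqrt d/r\}$, so that $\E|T\cap I|\le\sqrt d$. Averaging Lemma~\ref{lem:dim}(b) gives
\begin{equation}\label{eq:sigma}
\bar\nu(t+\delta)\le k\Big[\alpha(t)^L+L^2\Sigma+\frac{4L}{\sqrt d}\alpha(t)\Big],\qquad\Sigma:=\E_T\sum_Aw_A(1-q)^{|A\setminus T|}.
\end{equation}

Suppose first that $q=1$. Then only the sets $A\subseteq T$ contribute. The term $A=T$ contributes at most $(D/k)\alpha(t)$, since no value of $T$ has probability above $D/k$. The proper subsets of $T$ have total dimension $d^{|T|}-(d-1)^{|T|}\le rD/d\le m/\sqrt d$. So~\eqref{eq:w} gives
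\[
\Sigma\le\big(D/k+4K^{3/2}d^{-1/2}\big)\alpha(t).
\]

Suppose next that $q<1$, which can happen only under (B). The ratio of $\binom N{j-1}(d-1)^{j-1}$ to $\binom Nj(d-1)^j$ is $O(1/d)$ for $j\le r$. Hence the sets with $|A|<r$ have total dimension $O(k/d)$. Given $|T|$, the variable $|A\setminus T|$ is hypergeometric, with $|A|$ trials and success fraction at least $1-\gamma$. The mean of a convex function of it is at most the corresponding binomial mean~\cite{Hoe63}. For $|A|\ge r$ this gives $\E_T(1-q)^{|A\setminus T|}\le(1-q(1-\gamma))^r$. Therefore
\[
\Sigma\le\big(O(K^{3/2}/d)+e^{-(1-\gamma)\sqrt d}\big)\alpha(t).
\]

In both cases $k\Sigma=O(m\alpha(t)/K)$. Also $\alpha(t)\le1/(1+\eps)$ by~\eqref{eq:area}. So~\eqref{eq:area} and~\eqref{eq:sigma} yield
\[
\alpha(t+2\delta)\le\frac{\bar\nu(t+\delta)}{\delta}\le K^{3/4}\Big[(1+\eps)^{1-L}+O(L^2/K)\Big]\alpha(t)\le\frac{\alpha(t)}e .
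\]
This step can be repeated $\lfloor\eps m/2\delta\rfloor\ge K^{2/3}$ times.
\end{proof}

We can now settle the case $r\ge c\log d$, for a constant $c>0$. Here (B) holds, and under (B)
\begin{equation}\label{eq:kD}
\frac kD\ge\binom Nr\Big(1-\frac1d\Big)^r\ge\Big(\frac{(1-1/d)N}{r}\Big)^r\ge\gamma^{-r}.
\end{equation}
So with $m=m^*$, the number $K$ is at least a fixed positive power of $d$. Since $1-1/\lambda\gtrsim1/\log d$, Claims~\ref{cl:tail} and~\ref{cl:bulk} show that an expected $o(k)$ draws remain after time $(1+2\eps)m^*$. Markov's inequality finishes this case.

It remains to treat $r=o(\log d)$, where the coupon collector can matter. The next claim shows that the draws which determine the bulk of the tensor can also be used to collect coupons. This is why the threshold is a maximum rather than a sum.

\begin{claim}\label{cl:coupon}
Let $r=o(\log d)$, $\delta:=m/\log^2d$ and $\zeta:=1/\log^3d$. For $(1+2\eps)m\le t\le3m$,
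\[
\bar\nu(t+2\delta)\le\min\{k,M\}\exp\Big(-(1-\zeta)\frac{t+2\delta}{D}\Big)+k\big(d^{-1/3}\alpha(t)+D^{-3}\big).
\]
\end{claim}
\begin{proof}
Let $\eta:=2^{-r-1}\zeta=d^{-o(1)}$. Since $K\ge\frac12r\log d$, Claim~\ref{cl:bulk} gives $\alpha(t)\le\eta/2$.

\emph{Large cells.} Let $H$ be a cell whose type has fewer than $r$ modes, so that $\mu(H)\ge d/D$. Lemma~\ref{lem:var} with $\phi=\one_H/\mu(H)$ and Chebyshev's inequality give
\begin{equation}\label{eq:large}
\Prob\big(\mu_H(B_{t+\delta})>\eta\big)\le\frac4{\eta^2}\cdot\frac{8m\,\alpha(t)}{\delta^2}\cdot\frac Dd\le d^{-1/2}\alpha(t).
\end{equation}

\emph{Ignoring the draws in one top cell.} Fix a top cell $G=\{z:z_T=a\}$. Put $S'_u:=S_u\setminus G$ and $B'_u:=\Omega\setminus\cl(S'_u)$. Let $H=\{z:z_{T'}=a_{T'}\}$, where $T'\subsetneq T$. We show that
\begin{equation}\label{eq:delete}
\Prob\big(\mu_H(B_{t+\delta})\le\eta\ \text{ and }\ \mu_H(B'_{t+2\delta})>2\eta\big)\le e^{-\sqrt d}.
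\end{equation}
Condition on the process up to time $t+\delta$. Let $Y:=\cl(S_{t+\delta})$, and let $n_G$ be the number of draws in $G$ so far. Writing $\rho$ for the rank, $\rho(Y\cup S'_u)-\rho(S'_u)$ is at most $n_G$ at $u=t+\delta$. It never increases, and it drops whenever a draw lands in $(B'_u\cap Y)\setminus G$. On the event in~\eqref{eq:delete}, this set has measure at least $(\eta-1/d)\mu(H)\ge\eta d/2D$ throughout $[t+\delta,t+2\delta]$. So the probability is at most $\Prob(X\le n_G)$, where $X$ is an independent Poisson variable with mean $\delta\eta d/2D$. Finally,
\[
\Prob(X\le n_G)\le\E\,2^{\,n_G-X}\le\exp\Big(\frac{4m}{D}-\frac{\delta\eta d}{4D}\Big)\le e^{-\sqrt d},
\]
because $\delta\eta d=md^{1-o(1)}$ and $m\ge D$.

\emph{One good draw suffices for $G$.} By~\eqref{eq:large} and~\eqref{eq:delete}, except with probability $2^r(d^{-1/2}\alpha(t)+e^{-\sqrt d})$, the set $B':=B'_{t+2\delta}$ has density at most $2\eta$ in all of these cells $H$. This event depends only on the draws outside $G$. Condition on such draws.

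For $z\in G$, $y\in\Z_d^T$ and $T'\subseteq T$, let $z^{T',y}$ be $z$ with its coordinates in $T\setminus T'$ replaced by those of $y$. For uniform $z$ and $y$, this point is uniform in the cell of type $T'$ containing $G$. So there is a $y$ for which
\[
\Gamma:=\{z\in G: z^{T',y}\notin B'\text{ for all }T'\subsetneq T\}
\]
has $\mu_G(\Gamma)\ge1-2^{r+1}\eta=1-\zeta$. For $f\in V_\Delta$, the sum
\[
\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(z^{T',y})
\]
does not depend on $z\in G$. Indeed, it vanishes for a function that ignores some mode of $T$, and the only member of $\Delta$ containing $T$ is $T$ itself. If $f$ vanishes on $S_{t+2\delta}$, then it vanishes outside $B'$, and for $z\in\Gamma$ the sum equals $f(z)$. So every such $f$ is constant on $\Gamma$, and a single draw in $\Gamma$ puts all of $\Gamma$ in $\cl(S_{t+2\delta})$. The draws in $G$ are independent of $\Gamma$. Hence
\[
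\Prob\big(\mu_G(B_{t+2\delta})>\tfrac12\big)\le\exp\Big(-(1-\zeta)\frac{t+2\delta}D\Big)+2^r\big(d^{-1/2}\alpha(t)+e^{-\sqrt d}\big).
\]

\emph{Summing over cells.} Apply Lemma~\ref{lem:dim}(b) to $B=B_{t+2\delta}$, with $I=[N]$ and $L=\lceil\log_2d\rceil+1$. The main term for $T$ is the average, over cells $H$ of type $T$, of
\[
\mu_H(B)^L\le\mu_H(B)/d+\one[\mu_H(B)>\tfrac12].
\]
Use~\eqref{eq:large} when $|T|<r$, and the preceding bound when $|T|=r$. The sets of size $r$ have total weight $M(1-1/d)^r\le\min\{k,M\}$. Since $2^r=d^{o(1)}$ and $2^re^{-\sqrt d}\le D^{-3}$, the claim follows.
\end{proof}

By Claim~\ref{cl:coupon} and~\eqref{eq:area},
\[
\alpha(t+3\delta)\le d^{-1/4}\alpha(t)+\big(e^{-(1-\zeta)t/D}+D^{-3}\big)\log^2d .
\]
Applying this $12r$ times takes time $36r\delta=o(m)$. We obtain
\begin{equation}\label{eq:alpha}
\alpha(t)\le2\log^2d\cdot\exp\Big(-(1-\zeta)\frac{t-36r\delta}{D}\Big)+D^{-2}\qquad\text{for }(1+3\eps)m\le t\le3m .
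\end{equation}
Take $m=m^*\ge D\log D$ and $t=(1+3\eps)m^*$. Then $D\alpha(t)\to0$, so $B_t=\emptyset$ whp by Lemma~\ref{lem:dim}(a).

\subsection{Fixed side length}

Let $d$ be fixed. We treat the two hypotheses separately.

\begin{claim}
If $r$ is also fixed, then $B_{(1+3\eps)k}=\emptyset$ whp.
\end{claim}
\begin{proof}
Let $p_\ell$ be the fraction of elements of $Z$ whose support contains $\ell$. Order the modes so that $p_1\ge p_2\ge\cdots$. Then $\sum_\ell p_\ell\le r$ and $p_\ell\le r/\ell$. Here $N\to\infty$, and we pass to a subsequence along which every $p_\ell$ converges. Given $\xi>0$, fix $j$ with $\sum_{\ell>j}\lim p_\ell<\xi$. Then fix $j'\ge\max\{j,rd^j/\xi\}$.

Let $B:=B_{(1+2\eps)k}$, and for $c\in\Z_d^j$ let $B^c$ be its slice with first $j$ coordinates equal to $c$. Apply Lemma~\ref{lem:var} with $t=(1+\eps)k$ and $\delta=\eps k$. The average of $F$ on each slice has mean at most $1/(1+\eps)$ and variance $O(1/k)$. So whp every $B^c$ has density at most $1-\eps/2$. Assume that this holds.

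Apply~\eqref{eq:step} with $L=1$ and $b_1=0$ to each of the first $j$ modes, and then Claim~\ref{cl:upset} to each slice. This gives
\[
\nu_\Delta(B)\le\sum_{c\in\Z_d^j}|X_c|,\qquad X_c:=\{a\in(B^c)^*:(c,a)\in Z\}.
\]
Fix $s$ with $(1-1/D)^s<\eps/2$. The up-set $(B^c)^*$ has density at most $1-\eps/2$. So $X_c$ contains neither $0$ nor $s$ elements with pairwise disjoint supports. Taking a maximal disjoint family, we find at most $rs$ modes, all beyond $j$, that meet the support of every element of $X_c$.

Thus each pair $(c,a)$ counted above uses either a mode in $(j,j']$ or one of at most $d^jrs$ modes beyond $j'$. Therefore
\[
\frac{\nu_\Delta(B)}k\le\sum_{j<\ell\le j'}p_\ell+d^jrs\cdot\frac r{j'}\le(1+rs)\xi .
\]
As $s$ does not depend on $\xi$, we get $\bar\nu((1+2\eps)k)=o(k)$. By~\eqref{eq:area}, $\alpha((1+3\eps)k)\to0$. Since $D$ is fixed, Lemma~\ref{lem:dim}(a) finishes the proof.
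\end{proof}

Now assume (B). If $r/N\to0$, then $\lambda\to\infty$, and Claim~\ref{cl:tail} with $t=0$ gives $\E\tau\le(1+o(1))k$. Since $\tau\ge k$, Markov's inequality gives $\tau=(1+o(1))k$ whp. Otherwise we may assume $r/N\to\varrho\in(0,1-1/d)$. Then $\lambda$ is bounded away from one, and by Claim~\ref{cl:tail} the following completes the upper bound.

\begin{claim}
In this case $\alpha((1+2\eps)k)\to0$.
\end{claim}
\begin{proof}
Suppose that $\alpha((1+2\eps)k)$ stays bounded away from zero along a subsequence. There is a time $t\in[(1+\eps)k,(1+2\eps)k]$ with $-\alpha'(t)\le1/(\eps k)$. By~\eqref{eq:area}, $\alpha(t)$ is bounded away from both $0$ and $1$.

Put $n:=d^N$. The set $S_t$ contains each position independently with probability $p:=1-e^{-t/n}$. Write $\operatorname{Ent}$ for Shannon entropy. Since $k=e^{(\operatorname{Ent}(\theta_\varrho)+o(1))N}$, we have $1/p=e^{(\sigma+o(1))N}$ with $0<\sigma<\log d$.

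By symmetry, $\pi(y,z)$ depends only on the Hamming distance $i$ between $y$ and $z$. Call it $\pi_i$, and let
\[
n_i:=\binom Ni(d-1)^i=e^{(\operatorname{Ent}(\theta_{i/N})+o(1))N}.
\]
We have $\alpha(t)=(1-p)(1-h_y)$ and $-\alpha'(t)=\frac1n\sum_in_i\pi_i$. In particular
\begin{equation}\label{eq:sum}
\sum_ipn_i\pi_i\le-t\alpha'(t)\le2/\eps .
\end{equation}
Lemma~\ref{lem:pairs} now gives a distance $j\ge1$ with $pn_j\pi_j^2\ge c/N$. Together with~\eqref{eq:sum}, this implies
\[
\pi_j\gtrsim1/N\qquad\text{and}\qquad 1/N\lesssim pn_j\lesssim N .
\]

Pass to a subsequence with $j/N\to u$. Then $\operatorname{Ent}(\theta_u)=\sigma$, so $\theta_u$ is neither uniform nor a point mass. Its translates are therefore distinct, and $\theta_u*\theta_u$ is a mixture of at least two of them. This convolution has the form $\theta_{u'}$. By strict concavity of entropy, $\operatorname{Ent}(\theta_{u'})>\sigma$.

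Let $z,z'$ be independent uniform positions of weight $j$. Parallelism is an equivalence relation, so
\[
\E\,\pi(z,z')\ge\E_S\big[\Prob_z(z\text{ and }0\text{ are parallel over }S)^2\big]\ge\pi_j^2\gtrsim N^{-2}.
\]
On the other hand, $(z,z')$ is a pair of vectors with independent $\theta_{j/N}$ coordinates, conditioned on an event of probability at least $(N+1)^{-2}$. By Hoeffding's inequality, their distance is $i=(u'+o(1))N$ except with probability $O(N^{-3})$. For such $i$ the number $pn_i$ is exponentially large, so $\pi_i$ is exponentially small by~\eqref{eq:sum}. Thus $\E\,\pi(z,z')=O(N^{-3})$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}, Lower Bound}

As in~\cite{GL24}, we use random signs. Let $\cU=(-1)^f$ with $f$ uniform in $V_\Delta$ over $\GF$, and take $\lfloor(1-\eps)m^*\rfloor$ draws. If the sampled rows have corank $\nu$, then $f$ is conditionally uniform on a set of size $2^\nu$. So every algorithm has average success probability at most $\E\,2^{-\nu}$, and it suffices to show that $\nu\to\infty$ in probability.

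If $m^*=k$, then $\nu\ge\eps k$. Otherwise $m^*=D\log D$ and $D\to\infty$. Consider the $D$ disjoint top cells of one type. The number that receive no draw has mean at least $D(1-1/D)^{(1-\eps)D\log D}\to\infty$, and variance at most its mean. The indicators of these cells are linearly independent members of $V_\Delta$ that vanish on the sample. Hence $\nu\to\infty$ in probability.

\section{Proof of Theorem~\ref{thm:hit}}

We have $k/D\le r\log d$ and $k\to\infty$. Under (A) this forces $d\to\infty$ and $r=o(\log d)$, and under (B) the same follows from~\eqref{eq:kD}. Also $D\le M\le2D\log D$, since $M(1-1/d)^r\le k$.

Fix $x\in\R$, put $t_x:=D(\log M+x)$, and let $X$ be the number of top cells with no draw by time $t_x$. Two distinct top cells meet in measure at most $1/(dD)$, and $t_x/(dD)\to0$. So the $j$th factorial moment of $X$ tends to $e^{-jx}$ for every $j$. Hence $X$ converges in law to a Poisson variable with mean $e^{-x}$, and $\E\min\{X,d\}\to e^{-x}$.

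We may assume $c\le1/2$. Use the results of Section~\ref{sec:upper} with $m=(1-c)D\log D$, and with $\eps$ so small that $(1+4\eps)m\le D\log D$. Here $r\delta/D=o(\log d)$ and $\zeta\log M\to0$. So~\eqref{eq:alpha} gives $\alpha(t_x-2\delta)\le d^{o(1)}/D$. Since $k\le d^{o(1)}D$, Claim~\ref{cl:coupon} gives
\[
\bar\nu(t_x)\le e^{-x}+o(1).
\]

Among any $d$ or fewer distinct top cells, each has a point outside the others, so their indicators are linearly independent. Thus $\nu_\Delta(B_{t_x})-\min\{X,d\}$ is a nonnegative integer whose mean tends to zero. It follows that whp the functions of $V_\Delta$ vanishing on $S_{t_x}$ are exactly the linear combinations of the indicators of the $X$ empty cells.

With conditional probability at least $1-X^2/d$, the first later draw in each of these cells lies in none of the others. That draw forces the coefficient of its cell to be zero. So the rank reaches $k$ when the last empty cell is hit, and it cannot do so earlier. The two hitting times therefore agree with probability at least
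\[
\Prob(X\ge1)-o(1)=1-\exp(-e^{-x})-o(1).
\]
Letting $x\to-\infty$ proves the first assertion. The second follows from $\Prob(X=0)\to\exp(-e^{-x})$, because the number of draws by time $t_x$ is $t_x+o(D)$ whp.

\section{Open Questions}

We have not determined the threshold for arbitrary patterns of large interaction order. Remark~\ref{rem:counter} shows that it can exceed $\max\{k,D\log D\}$ by a constant factor, and a general formula would have to account for large deviations in the number of draws that a cell receives. For the complete pattern, we do not treat $r=N-o(N)$ with $d\to\infty$. When $k$ is the larger term, we have no analogue of Theorem~\ref{thm:hit}, and it would be interesting to find the order of $\tau-k$. Finally, our proof of Lemma~\ref{lem:pairs} gives a poor dependence of $c$ on $K$. Can one take $c=e^{-O(K)}$ for fixed $v$ and large $K$?

\end{document}
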